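# WORST-CASE RATES OF THE ENTROPIC NEWTON METHOD ON A BOX: ONE OBJECTIVE VERSUS TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of the Bregman-regularized Newton method of Ansary and Dutta for strongly convex multiobjective problems with Lipschitz Hessians. The feasible set is a box, the Bregman function is its entropy, and the method starts at the center. We consider worst-case bounds of order $N^{-\omega}$ for the merit function after $N$ iterations, with constants that depend on the condition number $\kappa$ and, polynomially, on the dimension and the size of the data. For one objective, the best exponent is $2$. For two objectives, it is $1+\Theta(1/\log\kappa)$ as $\kappa\to\infty$. The lower bound uses two quadratics with a common minimizer in dimension $O(\log N)$. It holds for every choice of the multipliers under which neither objective increases, whereas every fixed weighted sum keeps the exponent $2$.

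**Keywords.** Bregman functions; Lower bound; Multiobjective optimization; Newton method; Rate of convergence.

## 1. Introduction

Descent methods for multiobjective optimization avoid fixing a scalarization in advance. They recompute the weights of the objectives at each iteration so that all the objectives decrease. The steepest descent method of Fliege and Svaiter [9] and the Newton method of Fliege, Graña Drummond, and Svaiter [8] are the basic examples. Ansary and Dutta [1] recently extended the latter to constrained problems by adding a Bregman distance to the Newton subproblem. They proved that the limit points are Pareto minimizers in the strongly convex case, under an additional normal cone assumption. They gave no rate of convergence, and we ask what rate is possible.

Known results suggest that the rate should be the scalar one. This is so for the gradient method [10] and the proximal gradient method [12]. Chen, Tang, and Yang [6] obtained the scalar rates for an interior Bregman gradient method: $O(1/N)$ for convex objectives, and a linear rate under strong convexity relative to the Bregman function. The latter condition never holds for the entropy when the Hessians of the objectives are bounded. Wu, Wang, and Hu [14] proved the rate $o(1/N^2)$ for an unconstrained Newton method with vanishing Euclidean regularization, and their example of sharpness reduces to a scalar iteration. For problems with a single objective or operator, Azizian et al. [2] determined local rates of Bregman methods at boundary solutions, with constants depending on the solution. Dragomir et al. [7] proved a lower bound of order $1/N$ for scalar first-order Bregman methods under convexity and relative smoothness.

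We show that the method of [1] does not keep its scalar rate. We work on a box with the entropy function, as in the experiments of [1], and we start at the center. The objectives are strongly convex with condition number $\kappa$ and have Lipschitz Hessians. Constants may depend on $\kappa$ and, polynomially, on the dimension and the size of the data. With one objective, the worst-case error after $N$ iterations is then $N^{-2}$ up to logarithms. With two objectives, it is $N^{-1-\Theta(1/\log\kappa)}$ for large $\kappa$. A second objective can therefore almost square the number of iterations.

In our example the two objectives are quadratic and have the same minimizer. The lower bound holds for every rule that selects the weights without increasing an objective, while any fixed weights reach the same solution at the scalar rate. The loss thus comes from the requirement of descent itself. The example needs a very large $\kappa$, a dimension of order $\log N$, and a box whose sides have very different lengths.

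Two ingredients of the construction have precedents. Bregman methods can stall near the boundary [5], and chains of coordinates with growing waiting times give lower bounds in nonconvex optimization [11]. We add guard coordinates, which turn the descent requirement into a constraint on the accumulated weights.

Section 2 describes the method. Section 3 contains the lower bound, Section 4 contains the upper bounds, and Section 5 combines them. The normal cone assumption of [1] is not used.

## 2. Preliminaries, the Algorithm, and Rate Exponents

We consider the problem

$$\min_{x\in\bar S}F(x)=(f_1(x),\ldots,f_m(x)),\qquad \bar S=\prod_{i=1}^n[0,2\xi_i],$$

where $\xi_i>0$ and $S$ denotes the interior of the box. Inequalities between vectors are componentwise, $\Sigma_m$ is the unit simplex of $\mathbb R^m$, and logarithms are natural. The Bregman function is that of [1, (5.1)],

$$h(x)=\sum_{i=1}^n\big(x_i\log x_i+(2\xi_i-x_i)\log(2\xi_i-x_i)\big),$$

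and $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. We put $p(x)=-\frac12\nabla h(x)$. The scaled coordinates $y_i=x_i/\xi_i$ satisfy

$$y_i=\frac{2}{1+e^{2p_i}}\le 2e^{-2p_i},\qquad\text{and}\qquad y_i\le1\iff p_i\ge0.\tag{2.1}$$

**Basic Assumptions:**

- **B1)** Each $f_j$ is twice continuously differentiable, and $I\preceq\nabla^2f_j\preceq\kappa I$ on $\bar S$.
- **B2)** A number $M\ge2$ bounds the dimension $n$, the diameter of $\bar S$, the norms $\|\nabla f_j\|$ on $\bar S$, and the Lipschitz constants of the $\nabla^2f_j$ on $\bar S$.

Taking the modulus of strong convexity equal to $1$ is a normalization. The method below is unchanged when $x$ and $F$ are multiplied by the same positive number.

**Algorithm 1** (Ansary and Dutta [1]). Fix $\beta,r\in(0,1)$, and let $x^0$ be the center of the box. For $k=1,2,\ldots$, put $x=x^{k-1}$ and perform the following steps.

Step 1: With $q_j(x,d)=\langle\nabla f_j(x),d\rangle+\frac12\langle d,\nabla^2f_j(x)d\rangle$, let $d$ minimize $\max_jq_j(x,d)+\frac12D_h(x+d,x)$ subject to $x+d\in\bar S$. Put $t=\max_jq_j(x,d)$.

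Step 2: Let $\alpha$ be the largest of $1,r,r^2,\ldots$ such that $f_j(x+\alpha d)\le f_j(x)+\beta\alpha t$ for all $j$.

Step 3: Put $x^k=x+\alpha d$.

We omit the stopping test of [1], which only truncates the sequence. We write $p^k=p(x^k)$, so that $p^0=0$.

By [1, Lemma 3.1], $x+d\in S$. The KKT conditions of Step 1 therefore give a multiplier $\lambda^k\in\Sigma_m$, supported on the indices with $q_j(x,d)=t$, such that

$$p(x+d)-p(x)=\sum_j\lambda^k_j\big(\nabla f_j(x)+\nabla^2f_j(x)d\big).\tag{2.2}$$

The inner product of the left side with $d$ is nonpositive, and hence $t\le-\frac12\|d\|^2$. It follows that $f_j(x+\alpha'd)-f_j(x)\le\alpha'(1-\kappa\alpha')t$ for $\alpha'\in(0,1]$. Thus, as in [1, Theorems 3.3 and 3.4],

$$t\le-\tfrac12\|d\|^2,\qquad \alpha\ge\bar\alpha:=(1-\beta)r/\kappa.\tag{2.3}$$

We measure the error by the merit function of [13],

$$u(x)=\max_{z\in\bar S}\min_j\big(f_j(x)-f_j(z)\big).$$

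It is nonnegative and, under B1, vanishes exactly at the Pareto minimizers. For $m=1$ it is the usual optimality gap.

By the minimax theorem, each $x\in\bar S$ has a *saddle pair* $(z,\lambda^*)\in\bar S\times\Sigma_m$. This means that $z$ minimizes $\langle\lambda^*,F\rangle$ on $\bar S$, that $f_j(x)-f_j(z)\ge u(x)$ for all $j$, and that $\langle\lambda^*,F(x)-F(z)\rangle=u(x)$. If $x'\in\bar S$ and $F(x')\le F(x)$, strong convexity gives $\frac12\|x'-z\|^2\le u(x)$. Consequently,

$$\operatorname{diam}\{x'\in\bar S:F(x')\le F(x)\}\le\sqrt{8u(x)}.\tag{2.4}$$

Throughout, $P$ denotes a quantity of the form $CM^C$, where $C$ depends only on $\kappa$, $\beta$, and $r$. Its value may change from line to line.

**Definition 2.1.** The *rate exponent* $\omega_m(\kappa)$ is the supremum of the numbers $\omega$ for which there is a $P$ such that Algorithm 1 satisfies $u(x^N)\le PN^{-\omega}$ for all $N\ge1$ and all problems with $m$ objectives satisfying B1 and B2.

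## 3. Two Quadratic Objectives and a Lower Bound

We call $\{x^k\}\subset S$ a *Bregman descent sequence* if $x^0$ is the center of the box and, for each $k\ge1$, there is some $\lambda^k\in\Sigma_m$ such that

$$p^k-p^{k-1}=\sum_j\lambda_j^k\nabla f_j(x^k),\qquad F(x^k)\le F(x^{k-1}).\tag{3.1}$$

No rule for choosing $\lambda^k$ is prescribed. For quadratic objectives, $f_j(x+d)-f_j(x)=q_j(x,d)\le t\le\beta t$. Algorithm 1 then accepts $\alpha=1$, and by (2.2) it generates a Bregman descent sequence.

**Theorem 3.1.** *Let $\kappa\ge10^{1728}$, let $\nu\ge1$ be an integer, and let $n=3\nu+1$. There are a box in $\mathbb R^n$ and two quadratic objectives satisfying B1 and B2 with $M=2\kappa n$, both minimized on the box at the vertex $0$, such that every Bregman descent sequence satisfies*

$$\min\{u(x^N),\|x^N\|^2\}\ge\kappa^{-2}N^{-1-1400/\log\kappa}\qquad\text{for }1\le N\le\kappa^{\nu/12}.$$

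### 3.1. The construction

Put

$$\eta=10^{-8},\qquad G=10^3,\qquad R=\kappa^{1/9},\qquad Q=\eta^2R,\qquad\Gamma=\eta^6R.$$

Then $R\ge\eta^{-24}$ and $R^{3/4}\le\Gamma\le R$. We name the scaled coordinates $y_i\in[0,2]$, in order,

$$b_0;\quad a_1,b_1,c_1;\quad\ldots;\quad a_\nu,b_\nu,c_\nu,$$

and we call the subscript the *level*. We take $\xi_i=1/2$ at level $0$ and $\xi_i=R^{-8-l/2}$ at level $l\ge1$.

Let $s_l=R^{-8-l}$, $G_1=R^4$, and $G_l=G$ for $l\ge2$. With $\chi(y)=y+y^2/2$, define

$$\begin{aligned}
U_l&=\chi(a_l)-G_la_lb_{l-1}+\eta\big(\chi(b_l)-Gb_la_l\big),\\
V_l^{\rm heavy}&=QU_l+\eta^2Q\big(\chi(c_l)+8c_la_l-4c_lb_l\big),\\
V_l^{\rm light}&=U_l+30\chi(c_l).
\end{aligned}$$

The objectives are

$$f_j=\chi(b_0)+\sum_{l\equiv j\ (\mathrm{mod}\ 2)}s_lV_l^{\rm heavy}+\sum_{l\not\equiv j\ (\mathrm{mod}\ 2)}s_lV_l^{\rm light},\qquad j=1,2,$$

where $1\le l\le\nu$. At each level one objective is *heavy* and the other is *light*, and these roles alternate. We call $b_0,a_1,b_1,\ldots,a_\nu,b_\nu$ the *chain*, and we call $c_1,\ldots,c_\nu$ the *guards*.

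The mechanism is as follows. While a coordinate of the chain is large, it drives the dual variable of its successor far below zero. The successor cannot fall until this deficit has been repaid. The heavy objective repays it $Q$ times faster than the light one. However, it also raises the guard, and that would increase the light objective. A descent sequence must therefore repay at the slow rate.

Let $w_{ij}$ be the coefficient of $\chi(y_i)$ in $f_j$. At level $l\ge1$ we have $\eta s_l\le w_{ij}\le Qs_l$. In particular, $\sum_iw_{ij}\le2$. Define $\gamma_{ij}$ by $\partial f_j/\partial y_i=w_{ij}\gamma_{ij}$.

**Lemma 3.1.** *The objectives satisfy B1 and B2 with $M=2\kappa n$. On the box,*

$$\tfrac12\sum_iw_{ij}y_i\le f_j\le3\sum_iw_{ij}y_i.\tag{3.2}$$

*Let $y_i$ belong to the chain, let $y'$ be its predecessor in the chain, and let $G'=G_l$ if $y_i=a_l$ and $G'=G$ if $y_i=b_l$. For $b_0$, read $G'y'$ as $0$. Then, for $j=1,2$,*

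$$\gamma_{ij}\le4-G'y',\qquad\text{and}\qquad\gamma_{ij}\ge\tfrac12\ \text{ if }\ G'y'\le\tfrac14.\tag{3.3}$$

*For $y_i=c_l$,*

$$\gamma_{ij}=1+c_l+8a_l-4b_l\ \text{ (heavy)},\qquad\gamma_{ij}=1+c_l\ \text{ (light)}.\tag{3.4}$$

*Proof.* Every mixed term of $f_j$ has the form $gw_{ij}y_iy_{i'}$ with $i'<i$ and $|g|\ge1$. We claim that

$$g^2w_{ij}\le w_{i'j}/100.\tag{3.5}$$

For $a_1b_0$, this follows from $R^8Qs_1=\eta^2$. For $a_lb_{l-1}$ with $l\ge2$, it follows from $G^2Qs_l=\eta s_{l-1}/100$. For $b_la_l$, $c_la_l$, and $c_lb_l$, the ratio $g^2w_{ij}/w_{i'j}$ equals $G^2\eta$, $64\eta^2$, and $16\eta$, respectively.

Each coordinate occurs in at most three mixed terms. By (3.5), the Hessian with respect to $y$ lies between $0.7\operatorname{diag}_i(w_{ij})$ and $1.3\operatorname{diag}_i(w_{ij})$. The ratio $w_{ij}/\xi_i^2$ equals $4$ at level $0$ and lies in $[\eta R^8,\eta^2R^9]$ at the other levels. This proves B1. The sides of the box are at most $1$, and $\partial f_j(0)/\partial x_i=w_{ij}/\xi_i\le\kappa$. Hence B2 follows.

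Each coordinate is the earlier factor of at most two mixed terms, and $|g|w_{ij}y_i\le0.02\,w_{i'j}$ by (3.5). The mixed terms therefore have total absolute value at most $0.04\sum_iw_{ij}y_i$. Since $y\le\chi(y)\le2y$, we obtain (3.2). In the same way, $|\gamma_{ij}-(1+y_i-G'y')|\le0.04$ along the chain, which gives (3.3). Formula (3.4) is immediate. □

By (3.2), both objectives are minimized at $0$, and $u=\min\{f_1,f_2\}$.

### 3.2. The waiting times

Fix a Bregman descent sequence. We write $p^k[y_i]$ for $p_i^k$. Then

$$p^k[y_i]-p^{k-1}[y_i]=\sum_j\lambda_j^k\frac{w_{ij}}{\xi_i}\gamma_{ij}(x^k).\tag{3.6}$$

At level $l\ge0$ we have $w_{ij}/\xi_i\ge v_l:=\eta R^{-l/2}$. Hence step $k$ increases $p[y_i]$ by at least $v_l/2$ whenever $\gamma_{ij}(x^k)\ge1/2$ for both $j$.

For $l\ge1$, let $H_l(k)$ and $L_l(k)$ be the sums, over the first $k$ steps, of the multipliers of the heavy and of the light objective of level $l$. Thus $H_l(k)+L_l(k)=k$ and $H_{l+1}=L_l$. Put $W_l=QH_l+L_l$. The increments of $W_l$ lie in $[1,Q]$.

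Define the *waiting times*

$$\sigma_l=\sup\{k:a_l^0,\ldots,a_l^k\ge1\},\qquad\tau_l=\sup\{k:b_l^0,\ldots,b_l^k\ge1\}.$$

By (3.3), a coordinate of the chain has $\gamma_{ij}\le-500$ while its predecessor is at least $1$. Hence $\sigma_1\le\tau_1\le\sigma_2\le\tau_2\le\cdots$.

Consider a coordinate of the chain other than $b_0$ and $a_1$. Let $l$ be its level, let $T<\infty$ be its waiting time, and let $T'$ be the waiting time of its predecessor. Its two coefficients $w_{ij}$ are in the ratio $Q:1$, and its dual variable is positive at time $T+1$. So (3.6) gives

$$0<-500W_l(T')+4\big(W_l(T+1)-W_l(T')\big),$$

that is,

$$W_l(T+1)>126\,W_l(T').\tag{3.7}$$

**Lemma 3.2.** *For $1\le l\le\nu$, we have $\tau_l\ge R^3\Gamma^{l-1}$.*

*Proof.* If a waiting time is infinite, so are all later ones, and the remaining assertions are trivial. We may therefore assume that each waiting time we reach is finite. We prove the lemma by induction, together with the following statement.

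$(I_l)$: *We have $\sigma_l\ge R^2\Gamma^{l-1}$. Moreover, $p^k[y_i]\ge v_lk/4$ for all $k\ge\sigma_l$ and all coordinates $y_i$ of level less than $l$.*

For $l=1$, (3.3) and (3.6) give $p^k[b_0]\ge k$ and $p^1[b_0]\le8$. Thus $b_0^1\ge e^{-16}>10\eta$, and $\gamma_{ij}(x^1)\le-4\eta R^4$ for the coordinate $a_1$. Consequently,

$$R^{1/2}p^k[a_1]\le-4\eta R^4+4Q(k-1)\le0\qquad\text{for }1\le k\le2R^3.$$

Hence $\tau_1\ge\sigma_1\ge R^3$, and $(I_1)$ holds.

Now assume $(I_1),\ldots,(I_l)$. Then

$$v_l\sigma_l/4\ge\tfrac14\eta R^{5/4+l/4}\ge R^{1+l/4}.\tag{3.8}$$

Since $2e^{-2p}\le315p^{-8}$ for $p>0$, a coordinate whose dual variable is at least $v_l\sigma_l/4$ is at most $315R^{-8-2l}\le s_l$. In particular, all coordinates of level less than $l$ are at most $s_l$ from time $\sigma_l$ on.

*Step 1: descent confines the guard.* Up to time $\sigma_l$ we have $a_l\ge1$, so both expressions in (3.4) are at least $1$. Hence $p^{\sigma_l}[c_l]\ge v_l\sigma_l$ and $c_l^{\sigma_l}\le s_l$.

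Let $f_j$ be the light objective of level $l$, and consider $\sum_iw_{ij}y_i$ at time $\sigma_l$. The lower levels and $c_l$ contribute at most $2s_l$. The coordinates $a_l$ and $b_l$ contribute at most $2(1+\eta)s_l$. The higher levels contribute at most $6Q\sum_{l'>l}s_{l'}\le12\eta^2s_l$. The sum is thus at most $5s_l$. By (3.2) and descent, for $k\ge\sigma_l$,

$$15s_lc_l^k\le f_j(x^k)\le f_j(x^{\sigma_l})\le15s_l.$$

Therefore

$$c_l^k\le1\quad\text{and}\quad p^k[c_l]\ge0\qquad\text{for all }k\ge\sigma_l.\tag{3.9}$$

*Step 2: $a_l$ falls long before $b_l$ does.* For $k\ge\sigma_l$ we have $G_lb_{l-1}^k\le R^4s_l\le1/4$. Thus $p[a_l]$ is positive at time $\sigma_l+1$ and grows by at least $v_l/2$ at every later step.

Put $\delta=\lceil10/v_l\rceil+1$ and $\sigma'=\sigma_l+\delta$. Then

$$a_l^k\le2e^{-10}\le\frac1{4G}\qquad\text{for all }k\ge\sigma'.\tag{3.10}$$

By (3.8), $Q\delta\le12Q/v_l\le\sigma_l\le W_l(\sigma_l)$. Hence $W_l(\sigma')\le2W_l(\sigma_l)$. On the other hand, (3.7) gives $W_l(\tau_l)\ge125W_l(\sigma_l)$. We conclude that

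$$\sigma'<\tau_l,\qquad W_l(\sigma')\le W_l(\tau_l)/60.\tag{3.11}$$

*Step 3: the light objective receives almost all the weight.* For $\sigma'<k\le\tau_l$, we have $c_l^k\le1$, $a_l^k\le1/8$, and $b_l^k\ge1$. The heavy expression in (3.4) is then at most $-1$. At all times it is at most $19$, and the light expression is at most $3$. By (3.6) and (3.9),

$$0\le R^{l/2}p^{\tau_l}[c_l]\le\eta^2Q\big(20H_l(\sigma')-H_l(\tau_l)\big)+90L_l(\tau_l).$$

By (3.11), $20QH_l(\sigma')\le\frac13\big(QH_l(\tau_l)+L_l(\tau_l)\big)$. It follows that $QH_l(\tau_l)\le136\eta^{-2}L_l(\tau_l)$. In particular,

$$L_l(\tau_l)\ge2\Gamma H_l(\tau_l),\qquad L_l(\tau_l)\ge\tau_l/2.\tag{3.12}$$

If $l\ge2$, the same inequalities hold at level $l-1$. Then $H_l(\tau_l)\ge L_{l-1}(\tau_{l-1})\ge\tau_{l-1}/2$, and so $\tau_l\ge\Gamma\tau_{l-1}$. This proves $\tau_l\ge R^3\Gamma^{l-1}$.

*Step 4: passage to the next level.* Let $l<\nu$. By (3.7) and (3.12),

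$$Q(\sigma_{l+1}+1)\ge W_{l+1}(\sigma_{l+1}+1)>126\,QL_l(\tau_l)\ge63\,Q\tau_l.$$

Thus $\sigma_{l+1}\ge4\tau_l\ge R^2\Gamma^l$.

The variable $p[b_l]$ is positive at time $\tau_l+1$. By (3.10), it grows by at least $v_l/2$ at every later step. Since $\delta\le\tau_l$, we get $b_l^k\le1/8$ for $k\ge2\tau_l$. Both expressions in (3.4) are then at least $1/2$.

Together with Step 2 and (3.9), this shows that the three dual variables of level $l$ are nonnegative at time $2\tau_l$ and grow by at least $v_l/2$ at every later step. They are therefore at least $v_lk/4$ for $k\ge4\tau_l$. The lower levels are covered by $(I_l)$. Since $v_l\ge v_{l+1}$, we obtain $(I_{l+1})$. □

*Proof of Theorem 3.1.* Let $l\ge1$ be the least integer with $N\le\Gamma^l$. Since $\Gamma\ge\kappa^{1/12}$, we have $l\le\nu$. Lemma 3.2 gives $N\le\tau_l$, so $b_l^N\ge1$. By (3.2) and the choice of the box,

$$u(x^N)\ge\tfrac12\eta R^{-8-l},\qquad\|x^N\|^2\ge R^{-16-l}.$$

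Both quantities are at least $\kappa^{-2}R^{-(l-1)}$. Finally, $\Gamma^{l-1}\le N$ gives $R^{l-1}\le N^{\log R/\log\Gamma}$, and

$$\frac{\log R}{\log\Gamma}=1+\frac{6\log(1/\eta)}{\log\Gamma}\le1+\frac{72\log(10^8)}{\log\kappa}\le1+\frac{1400}{\log\kappa}.\qquad\square$$

## 4. Upper Bounds

We return to Algorithm 1 for general objectives satisfying B1 and B2. The equality in (3.1) now holds only up to an error

$$\varepsilon^k=p^k-p^{k-1}-g^k,\qquad\text{where }g^k=\sum_j\lambda_j^k\nabla f_j(x^k).$$

Fix $N\ge1$ and a saddle pair $(z,\lambda^*)$ of $x^N$. For $0\le k\le N$, put

$$e^k=x^k-z,\qquad\rho_k=\|e^k\|,\qquad\varphi^k=F(x^k)-F(z),\qquad D_k=\tfrac12D_h(z,x^k).$$

Each $\varphi_j^k$ is nonincreasing in $k$ and is at least $u(x^N)$. The three-point identity [4] reads

$$D_{k-1}-D_k=\tfrac12D_h(x^k,x^{k-1})+\langle p^k-p^{k-1},e^k\rangle.$$

With strong convexity, it gives, for $1\le k\le N$,

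$$D_{k-1}-D_k+\|\varepsilon^k\|\rho_k\ \ge\ \langle g^k,e^k\rangle\ \ge\ u(x^N)+\tfrac12\rho_k^2.\tag{4.1}$$

**Lemma 4.1.** *For $0\le k\le N$, both $\sum_{s>k}\|\varepsilon^s\|$ and $\rho_k^2$ are at most $P/(k+1)$.*

*Proof.* Consider iteration $k$. If $\alpha=1$, then (2.2) gives $\|\varepsilon^k\|\le M\|d\|^2/2$.

If $\alpha<1$, the unit step was rejected, so $\beta t<t+M\|d\|^3/6$. By (2.3), $\|d\|>3(1-\beta)/M$. Each $p_i$ is a monotone function of $x_i$ alone, and therefore

$$\|p^k-p^{k-1}\|\le\|p(x+d)-p(x)\|\le(1+\kappa)M.$$

Thus $\|\varepsilon^k\|\le P\|d\|^2$ in both cases.

The Armijo rule and (2.3) give $u(x^{k-1})-u(x^k)\ge\frac12\beta\bar\alpha\|d\|^2$. Hence $\sum_{s>k}\|\varepsilon^s\|\le Pu(x^k)$. Since $u(x^0)\le M^2$ and $D_0\le M^2$, summing (4.1) yields $Nu(x^N)\le P$. As $N$ was arbitrary, $u(x^k)\le P/(k+1)$ for all $k$. This proves the first bound. The second follows from (2.4), because $F(z)\le F(x^k)$. □

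Let $A_j=\nabla^2f_j(z)$, $A^s=\sum_j\lambda_j^sA_j$, and $\psi_j^k=\frac12\langle A_je^k,e^k\rangle$. Taylor's formula gives

$$\|\nabla f_j(x^k)-\nabla f_j(z)-A_je^k\|\le\tfrac M2\rho_k^2,\qquad|\varphi_j^k-\psi_j^k-\langle\nabla f_j(z),e^k\rangle|\le\tfrac M6\rho_k^3.\tag{4.2}$$

**Lemma 4.2.** *For $1\le k\le N$,*

$$D_k\le P\rho_k\log(2k)+\frac P{k^2}+\sum_{s=1}^k\Big(\langle\lambda^s,\psi^k-\varphi^k\rangle-\langle A^se^s,e^k\rangle\Big).\tag{4.3}$$

*Moreover, if $\lambda\in\Sigma_m$ and $z$ minimizes $\langle\lambda,F\rangle$ on $\bar S$, then*

$$k\langle\lambda,\psi^k-\varphi^k\rangle\le P\rho_k.\tag{4.4}$$

*Proof.* We have $D_k=\frac12(h(z)-h(x^k))-\langle p^k,e^k\rangle$.

By (2.1), for $b\ge0$ the set of $x_i$ with $|p_i|>b$ has length at most $4\xi_ie^{-2b}$. Hence $\int_0^{2\xi_i}(|p_i|-b)_+\,dx_i\le2\xi_ie^{-2b}$. Integrating $p_i$ in each coordinate and taking $b=\log(2k)$, we get

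$$\tfrac12|h(z)-h(x^k)|\le\sqrt n\,\rho_k\log(2k)+nM/k^2.$$

Next insert $p^k=\sum_{s\le k}(g^s+\varepsilon^s)$ and apply (4.2). The quantity $-\langle p^k,e^k\rangle$ differs from the sum in (4.3) by at most

$$\rho_k\Big(\sum_{s\le k}\|\varepsilon^s\|+M\sum_{s\le k}\rho_s^2+Mk\rho_k^2\Big)\le P\rho_k\log(2k),$$

where we used Lemma 4.1. This proves (4.3).

If $z$ minimizes $\langle\lambda,F\rangle$, then $\sum_j\lambda_j\langle\nabla f_j(z),e^k\rangle\ge0$. So (4.4) follows from (4.2) and $k\rho_k^2\le P$. □

### 4.1. One objective

With one objective the matrices $A^s$ coincide, and the cross terms in (4.3) sum to a quantity of known sign. A similar use of accumulated residuals is familiar from Bregman iteration for least squares; see [3]. The example below is an implicit version of [2, Example 3.2].

**Theorem 4.1.** *Let $m=1$. Under B1 and B2, Algorithm 1 satisfies*

$$u(x^N)\le PN^{-2}\log^3(2N).$$

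*For $f_1(x)=x^2/2$ on $[0,2]$, it satisfies $u(x^N)\ge\frac12(2N+1)^{-2}$.*

*Proof.* With $\bar e=e^1+\cdots+e^N$, we have

$$\sum_{k=1}^N\sum_{s=1}^k\langle A_1e^s,e^k\rangle=\tfrac12\langle A_1\bar e,\bar e\rangle+\tfrac12\sum_{k=1}^N\langle A_1e^k,e^k\rangle\ge0.$$

Hence (4.3) and (4.4) give $\sum_{k=0}^ND_k\le P+P\log(2N)\sum_{k=1}^N\rho_k$.

Multiply (4.1) by $k$ and sum. Since $\sum_{k=1}^Nk(D_{k-1}-D_k)\le\sum_{k=0}^ND_k$ and $k\|\varepsilon^k\|\le P$, we obtain

$$\frac{N^2}2u(x^N)+\frac12\sum_{k=1}^Nk\rho_k^2\le P+Z\sum_{k=1}^N\rho_k,\qquad Z=P\log(2N).$$

The inequality $Z\rho_k\le\frac12k\rho_k^2+Z^2/(2k)$ now proves the first assertion.

In the example, $p^k-p^{k-1}=x^k$. By (2.1),

$$\frac1{x^k}-\frac1{x^{k-1}}=\tfrac12e^{2p^k}\big(1-e^{-2x^k}\big)\le e^{2p^k}x^k\le2.$$

Thus $x^N\ge1/(2N+1)$. □

### 4.2. Two objectives

We now show that the order $1/\log\kappa$ in Theorem 3.1 is correct.

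**Theorem 4.2.** *Assume B1 and B2. Suppose that $m=2$, or that $m$ is arbitrary and all the objectives have the same minimizer on $\bar S$. Then Algorithm 1 satisfies*

$$u(x^N)\le PN^{-1-1/(600\log(2\kappa))}.$$

*Proof.* Put

$$E_k=\langle\lambda^k,\varphi^k+\psi^k\rangle\ge u(x^N)+\tfrac12\rho_k^2,\qquad T_k=\sum_{s=k+1}^NE_s.$$

By (4.2), $E_k\le\langle g^k,e^k\rangle+M\rho_k^3$. So (4.1) and Lemma 4.1 give $T_k\le D_k+P/\sqrt{k+1}$. By Lemmas 4.1 and 4.2 and $\varphi^k\ge0$, we can fix a quantity $P_0$, of the same form as $P$, such that $T_0\le P_0$ and, for $1\le k\le N$,

$$T_k\le P_0k^{-1/4}+\sum_{s=1}^k\Big(\langle\lambda^s,\psi^k\rangle-\langle A^se^s,e^k\rangle\Big).\tag{4.5}$$

We also choose $P_0$ so that the right side of (4.4) is at most $P_0k^{-1/4}$.

Let $\theta=1/200$, $J=\lceil5\kappa^3\rceil$, and $\Delta_i=(1-\theta)^iP_0/\theta$. We claim that

$$T_{J^i}\le\Delta_i\qquad\text{whenever }J^i\le N.\tag{4.6}$$

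This is clear for $i=0$. Assume it up to $i$, and write $K=J^i$ and $\Delta=\Delta_i$. Suppose, for a contradiction, that $JK\le N$ and $T_{JK}>(1-\theta)\Delta$. Then

$$\sum_{K<k\le JK}E_k<\theta\Delta.\tag{4.7}$$

Note that $P_0k^{-1/4}\le\theta\Delta$ for $k\ge K$, since $J^{-1/4}\le1-\theta$.

*Step 1: an alternative at each iteration.* Apply the Cauchy–Schwarz inequality on the blocks $(J^{l-1},J^l]$. Since $J(1-\theta)\ge4$, the induction hypothesis gives

$$\sum_{s=1}^K\rho_s\le\sqrt{2\Delta_0}+\sum_{l=1}^i\sqrt{2J^l\Delta_{l-1}}\le3\sqrt{K\Delta}.$$

For $K<k\le JK$, let $\mu^k=\sum_{s=K+1}^k\lambda^s$. In (4.5), estimate the terms with $s\le K$ by B1. For $s>K$, use $-\langle A^se^s,e^k\rangle\le\langle\lambda^s,\psi^s+\psi^k\rangle$ and (4.7). Since $T_k>(1-\theta)\Delta$, this yields

$$(1-3\theta)\Delta\le\tfrac\kappa2K\rho_k^2+3\kappa\sqrt{K\Delta}\,\rho_k+2\langle\mu^k,\psi^k\rangle.$$

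If $\rho_k\le\sqrt{\Delta/K}/(10\kappa)$, the first two terms on the right sum to at most $0.305\Delta$. Hence each $k\in(K,JK]$ satisfies

$$\text{(i)}\quad E_k\ge\frac{\Delta}{200\kappa^2K}\qquad\text{or}\qquad\text{(ii)}\quad\langle\mu^k,\psi^k\rangle\ge0.3\Delta.$$

*Step 2: the use of descent.* Since $\varphi^k\le\varphi^s$ for $s\le k$, (4.7) gives $\langle\mu^k,\varphi^k\rangle\le\theta\Delta$. Suppose that $\lambda\in\Sigma_m$, that $z$ minimizes $\langle\lambda,F\rangle$, and that $0\le a\lambda\le\mu^k$ for a number $a$. Then $a\le k$, and (4.4) yields

$$a\langle\lambda,\psi^k\rangle\le2\theta\Delta.\tag{4.8}$$

If the objectives have a common minimizer, it is $z$, and we may take $a\lambda=\mu^k$. Then (ii) never holds, and summing (i) contradicts (4.7).

*Step 3: the case $m=2$.* Number the objectives so that $\lambda_1^*\ge\lambda_2^*$, and put

$$\zeta=\max\{\lambda_2^*/\lambda_1^*,1/\kappa\},\qquad\pi_k=\max\{\zeta\mu_1^k,\mu_2^k\},\qquad\pi_K=0.$$

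Let $k$ satisfy (ii), and let $j$ be an index attaining the maximum in $\pi_k$. There are three cases.

- If $j=2$, apply (4.8) with $\lambda=\lambda^*$ and $a=\mu_1^k/\lambda_1^*$. This gives $\mu_1^k\psi_1^k\le2\theta\Delta$.
- If $j=1$ and $\zeta=\lambda_2^*/\lambda_1^*$, apply (4.8) with $\lambda=\lambda^*$ and $a=\mu_2^k/\lambda_2^*$. This gives $\mu_2^k\psi_2^k\le2\theta\Delta$.
- If $j=1$ and $\zeta=1/\kappa$, then $\mu_2^k\le\mu_1^k/\kappa$ and $\psi_2^k\le\kappa\psi_1^k$. This gives $\mu_2^k\psi_2^k\le\mu_1^k\psi_1^k$.

In every case, (ii) implies $\mu_j^k\psi_j^k\ge0.15\Delta$. By the choice of $j$, we also have $(\pi_k-\pi_{k-1})/\pi_k\le\lambda_j^k/\mu_j^k$. Therefore

$$E_k\ge\lambda_j^k\psi_j^k\ge0.15\Delta\,\frac{\pi_k-\pi_{k-1}}{\pi_k}.$$

For every $k\in(K,JK]$ we have $0\le\pi_k-\pi_{k-1}\le1$. Moreover, $\pi_{JK}\ge(J-1)K/(2\kappa)\ge\kappa^2K$. Thus, whether $k$ satisfies (i) or (ii),

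$$E_k\ge\frac\Delta{200}\cdot\frac{\pi_k-\pi_{k-1}}{\pi_{JK}}.$$

Summing over $k$ contradicts (4.7). This proves (4.6).

Finally, the case $N=1$ of the theorem is trivial. For $N\ge2$, take the largest $i$ with $J^i\le N/2$. Then $i\ge\log N/\log J-2$, and

$$\tfrac N2u(x^N)\le T_{J^i}\le\Delta_i\le PN^{-\theta/\log J}.$$

Since $J\le(2\kappa)^3$, the theorem follows. □

## 5. The Rate Exponents and the Weighted Sum Method

We can now compare the exponents of Definition 2.1.

**Theorem 5.1.** *For Algorithm 1 with the entropy of a box, started at the center, and for every $\kappa\ge1$,*

$$\omega_1(\kappa)=2,\qquad\omega_2(\kappa)\ge1+\frac1{600\log(2\kappa)}.$$

*For every $m\ge2$ and $\kappa\ge10^{1728}$,*

$$\omega_m(\kappa)\le1+\frac{1400}{\log\kappa}.$$

*In particular, $\omega_2(\kappa)=1+\Theta(1/\log\kappa)$ as $\kappa\to\infty$.*

*Proof.* The first two assertions follow from Theorems 4.1 and 4.2. For the third, take the problems of Theorem 3.1, repeating $f_2$ if $m>2$. Let $N=\lfloor\kappa^{\nu/12}\rfloor$ and $\nu\to\infty$. For fixed $\kappa$ we have $M=O(\log N)$, so every admissible constant $P$ is $N^{o(1)}$. Hence no bound $PN^{-\omega}$ with $\omega>1+1400/\log\kappa$ can hold. □

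For any fixed $\lambda\in\Sigma_m$, the function $f=\langle\lambda,F\rangle$ satisfies B1 and B2, and $u\le f-\min_{\bar S}f$. By Theorem 4.1, Algorithm 1 applied to $f$ gives $u(x^N)\le PN^{-2}\log^3(2N)$ for any number of objectives. On the problems of Theorem 3.1, this weighted sum iteration satisfies the equality in (3.1) and converges to the only Pareto minimizer. The sole condition that it drops is $F(x^k)\le F(x^{k-1})$.

These results concern uniform bounds over the class of problems, rather than the eventual behavior on one fixed problem. They also keep the coefficient of the Bregman distance fixed, as in [1]. We have not optimized the constants, so the smallest $\kappa$ with $\omega_2(\kappa)<2$ remains unknown. We also do not know whether Theorem 4.2 extends to three or more objectives with different minimizers.
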